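# The Worth of a Free Data Sample: Tight Bounds for Pricing via Costly Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Chen, Li and Xu (2022), a seller gives a machine learner part of a data set for free, both observe the resulting accuracy, and the seller posts a price for the rest. We determine the largest factor by which this scheme can beat selling without a sample. If the valuation matrix has rank at most $d$ and *growth* at most $H\ge 2$, where growth measures how fast values rise with accuracy, the worst-case factor is exactly
$$\max\Big\{1,\ \tfrac12+\big(d-\tfrac12\big)\tanh\tfrac{\ln(H-1)}{4d-2}\Big\}.$$
For concave valuations this gives a sharp threshold: if every nonempty subset of the data has accuracy at least $1/(1+e^2)\approx 11.9\%$, sharing nothing is optimal within the scheme.

We then determine how much an arbitrary interactive mechanism can gain over the scheme, assuming that no subset is more accurate than the whole set. With $k$ learner types, the worst-case factor is $\Theta(k\min\{1,\ln H/\ln k\})$. It is $\Theta(k/\ln^2k)$ for concave valuations with a fixed accuracy floor, and at most $1+\ln H$ for log-supermodular valuations.

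## 1. Introduction

A machine learner (he) can rarely tell how useful a data set is before training on it. A seller (she) can let him try a sample, but he keeps whatever he receives. Chen et al. (2022) formalized this tension as *pricing via costly signaling*. Two of their results compare that scheme with selling the whole set at one price:

- *Separable valuations*: If the learner's value is a function of accuracy times a function of his type, a free sample never helps (their Theorem 3.1, which also treats an additive case).
- *Few types*: With $k$ types, selling without a sample earns at least $1/k$ of the scheme's optimal revenue (their Theorem 4.3).

They also suggest, through examples, that a sample pays only when a low-accuracy model is worth little. They close by asking for better approximation guarantees and for better mechanisms. We turn the suggestion into an exact threshold, and we bound how much a better mechanism can earn.

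**Challenges.** The proof of the $1/k$ guarantee discards the value lost by sharing. Once that loss is discarded, information can only help, so a threshold for profitability has to account for it. The remaining value also need not be monotone in the learner's type. General mechanisms add a further difficulty, because they may release data adaptively and treat different types differently.

**Results and Techniques.** We attach two parameters to every instance. The *rank* $d\le k$ is the rank of the matrix of values. The *growth* $H$ compounds, over consecutive accuracy levels, the largest relative increase in any type's value. It does not restrict how much values differ between types.

Our main result (Theorem 3.1) is the exact worst-case gain from a free sample for every $d$ and $H$. At $d=1$ it gives the multiplicative separability theorem. At $H=\infty$ it gives the $1/k$ guarantee, with $k$ improved to $d$. In between, it shows that a sample can be profitable at rank two only if $H>9$, and at any rank only if $H>1+e^2$. Both thresholds are sharp. The proof uses a linear program to reduce the final accuracy to $d$ values, then solves the resulting extremal problem in closed form.

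Our second result (Theorem 4.1) gives matching bounds on the gain from arbitrary mechanisms, when no subset is more accurate than the whole set. The large gains need only a small change to the scheme: the learner chooses among price schedules *before* the trial. For example, suppose valuations are concave and all accuracies are at least $50\%$. Then the original scheme gains nothing from any sample. Yet on some such instances, one free data point together with this choice multiplies revenue by $\Omega(k/\ln^2k)$, and no mechanism can achieve a larger order.

**Related Works.** The closest work is that of Chen et al. (2022), whose $1/k$ bound is the best earlier guarantee we know in this model. Free data samples are also studied by Drakopoulos & Makhdoumi (2023), who focus on free riding, and by Ananthakrishnan et al. (2026), who consider competing sellers and evaluation-only samples. Zheng & Chen (2021) let a seller advertise information through an arbitrary signal.

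When signals cost nothing, the multiplicative value of information is studied as information leakage (Alvim et al., 2012; Issa et al., 2020). The case $H=\infty$ of our upper bound is in essence the known dimension bound on storable information (see Matsumoto & Kimura, 2018). Geometric extremizers are familiar from differential privacy (Ghosh et al., 2012). Our contribution here is the exact bound when the signal destroys value.

Choosing a contract before learning one's value is sequential screening (Courty & Li, 2000; Bergemann et al., 2020). In Section 4 we borrow the method of geometrically scaled types and sums of "gaps" from multi-item pricing (Briest et al., 2015; Hart & Nisan, 2019; Psomas et al., 2022). Combining it with codes and covering numbers gives tight rates for valuations of a single accuracy. Anderson & Dana (2009) identified the role of log-supermodularity in versioning.

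## 2. Preliminaries

The seller holds a finite data set $\mathcal D$ of unknown quality $q\sim\mu$. Training on $\mathcal T\subseteq\mathcal D$ gives a random accuracy $r_{\mathcal T}\in[0,1]$ with finite support, and $r_\emptyset=0$. Our upper bounds allow any commonly known joint distribution of these accuracies. In all our examples the data are *homogeneous*, and $r_{\mathcal T}$ is determined by $q$ and $t=|\mathcal T|/|\mathcal D|$.

The learner has a private type in $\{b_1<\dots<b_k\}$, independent of the quality and the accuracies. Type $b_j$ has probability $\varphi_j>0$, and we write $s_j=\sum_{i\ge j}\varphi_i$. His value $u(r,b)\ge0$ is nondecreasing in both arguments, with $u(0,b)=0$. He is risk neutral and breaks ties in the seller's favor.

After receiving $\mathcal T$, type $b$ values the remaining data at
$$G(r_{\mathcal T},b)=\mathbb E[u(r_{\mathcal D},b)\mid r_{\mathcal T}]-u(r_{\mathcal T},b).$$
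The seller posts a price that depends on $r_{\mathcal T}$ and earns
$$\mathrm{Rev}(\mathcal T)=\mathbb E\Big[\max_{p\ge0}\ p\sum_j\varphi_j\mathbf 1\{G(r_{\mathcal T},b_j)\ge p\}\Big].$$
Let $\mathsf{OPT}=\max_{\mathcal T}\mathrm{Rev}(\mathcal T)$. With $V_j=\mathbb E\,u(r_{\mathcal D},b_j)$, selling without a sample earns
$$R_0=\mathrm{Rev}(\emptyset)=\max_j s_jV_j .$$
We assume $R_0>0$. Let $A=\{a_0<\dots<a_n\}$ be the set of accuracies that nonempty subsets attain with positive probability.

**Definition 2.1 (Rank and growth).** *The rank of an instance is the rank of the matrix $(u(a_i,b_j))_{i,j}$. Its growth is $h(a_n)$, where*
$$h(a_0)=1,\qquad h(a_i)=h(a_{i-1})\cdot\max_j\frac{u(a_i,b_j)}{u(a_{i-1},b_j)},$$
*with $0/0=1$ and $x/0=\infty$ for $x>0$.*

If the growth is finite, then for all $a,a'\in A$ and every type $b$,
$$u(a',b)\ \ge\ u(a,b)\,\frac{\min\{h(a),h(a')\}}{h(a)}. \tag{1}$$
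For $a'\ge a$ this is monotonicity. For $a'<a$ it follows by multiplying the ratios in the definition.

We call an instance *$\theta$-concave* if every $u(\cdot,b)$ is concave on $[0,1]$ and $A\subseteq[\theta,1]$, where $\theta>0$. In that case $u(r,b)/r$ is nonincreasing, so the growth is at most $1/\theta$.

## 3. Pricing with One Free Sample

We first find the largest possible gain from a sample, and then ask when there is any gain at all.

### 3.1. The Worst-Case Gain

Define
$$\gamma_d(H)=\begin{cases}1-1/H, & 1\le H\le2,\\[2pt] \frac12+\big(d-\frac12\big)\tanh\dfrac{\ln(H-1)}{4d-2}, & 2\le H<\infty,\\[4pt] d, & H=\infty.\end{cases}$$

**Theorem 3.1.** *Let $d\ge1$ be an integer and $H\in[1,\infty]$. In every instance of rank at most $d$ and growth at most $H$, every nonempty sample satisfies*
$$\mathrm{Rev}(\mathcal T)\le\gamma_d(H)\,R_0 .$$
*The supremum of $\mathsf{OPT}/R_0$ over these instances is exactly $\max\{1,\gamma_d(H)\}$.*

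The full proof is in Appendix B. Its key step uses (1) twice. A type who values some final accuracy highly must also value the other accuracies, which raises $R_0$. He must value the sample as well, which lowers what he will pay for the rest. The following example balances the two effects.

**Example 3.2.** *Let $d\ge2$ and $2<H<\infty$. Measure accuracy in units of $1/H$, so that it ranges over $[0,H]$. Put*
$$\omega=(H-1)^{1/(2d-1)},\qquad x_i=1+\omega^{2i-1}\quad(1\le i\le d).$$
*The quality $q$ and the type $b$ are independent and take values in $\{x_1,\dots,x_d\}$, with*
$$\Pr(q\ge x_i)=\Pr(b\ge x_i)=\omega^{1-i}.$$
*A fraction $t>0$ of the data gives accuracy $1+t(q-1)$. The valuation is $u(r,b)=\min\{r,b\}$, so a type is a target accuracy.*

For instance, take $d=2$ and $H=28$. Quality and type each equal $4$ with probability $2/3$, and $28$ otherwise. Selling without a sample earns $4$. Sharing a fraction $t>0$ earns at least $5(1-t)$, and $\gamma_2(28)=5/4$.

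### 3.2. Thresholds for Profitable Sharing

**Corollary 3.3.**

1. *For $d\ge2$, we have $\mathsf{OPT}=R_0$ in all instances of rank at most $d$ and growth at most $H$ if and only if*
$$H\le1+\Big(\frac d{d-1}\Big)^{2d-1}.$$
2. *With no restriction on the rank, the supremum of $\mathsf{OPT}/R_0$ at growth at most $H\in[2,\infty)$ is*
$$\max\big\{1,\ \tfrac12+\tfrac14\ln(H-1)\big\}.$$
3. *We have $\mathsf{OPT}=R_0$ in all $\theta$-concave instances if and only if $\theta\ge1/(1+e^2)$.*

*Proof.* For $2<H<\infty$ and $\omega$ as in Example 3.2,
$$\gamma_d(H)=\frac12+\Big(d-\frac12\Big)\frac{\omega-1}{\omega+1}=\frac{(d-1)(\omega-1)+\omega}{1+\omega}. \tag{2}$$
This exceeds $1$ exactly when $\omega>d/(d-1)$, which proves part 1. Part 2 follows from $\tanh x\le x$ and the limit $d\to\infty$. Part 3 follows because $\theta$-concave instances have growth at most $1/\theta$, and Example 3.2 is $(1/H)$-concave. □

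**Remark 3.1.** The upper bound for a given $\mathcal T$ uses only the values taken by $r_{\mathcal T}$ and $r_{\mathcal D}$. So under concave valuations, a particular sample cannot raise revenue if these two accuracies are always at least $12\%$, whatever other samples do. The bound also holds if both parties observe additional signals about the data, since the proof of Lemma A.1 is unchanged.

## 4. Pricing with General Mechanisms

In this section we consider *monotone* instances, in which $r_{\mathcal T}\le r_{\mathcal D}$ almost surely for every $\mathcal T$.

A *mechanism* is any finite protocol to which the seller commits. She may exchange messages, toss coins, release data, observe accuracies and make transfers in either direction. The learner may stay out, and he ends with a model trained on some subset of the released data. Let $\mathsf{OPT}^*$ be the supremum of revenue over mechanisms, so that $R_0\le\mathsf{OPT}\le\mathsf{OPT}^*$.

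A valuation is *log-supermodular* if $u(r',b')u(r,b)\ge u(r',b)u(r,b')$ whenever $r<r'$ and $b<b'$. It has *increasing differences* if $u(r',b)-u(r,b)$ is nondecreasing in $b$ whenever $r<r'$.

**Theorem 4.1.** *Let $k\ge2$. Over monotone instances with $k$ types, the supremum of $\mathsf{OPT}^*/\mathsf{OPT}$ is as follows.*

| | Instances | Supremum |
|---|---|---|
| (a) | growth at most $H\in[2,\infty)$ | $\Theta\big(k\min\{1,\ln H/\ln k\}\big)$ |
| (b) | $\theta$-concave, for fixed $\theta\in(0,1)$ | $\Theta(k/\ln^2k)$ |
| (c) | log-supermodular, growth at most $H\in(1,\infty)$ | exactly $1+(k-1)\big(1-H^{-1/(k-1)}\big)$ |

*The constants in (a) are absolute, and those in (b) depend only on $\theta$. The value in (c) is at most $1+\ln H$. The same statements hold for $\mathsf{OPT}^*/R_0$.*

The proof is in Appendix C. For the upper bounds, we group the types whose valuations are nearly proportional. Each group contributes at most $R_0$, plus a small amount for each of its members. The three rates reflect how many different shapes of valuation each class allows.

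For the lower bounds in (a) and (b), each type has a slight extra taste for a set of accuracy levels, and these sets form an error-correcting code. The seller offers one price schedule per codeword, and the learner picks one before receiving a free data point. A high type avoids the cheaper schedules because they sell at the wrong accuracy levels.

This mechanism is deterministic, charges nothing in advance, and lets the learner walk away after the trial. It does rely on the seller's commitment not to sell outside the chosen schedule. The valuations in both constructions have increasing differences, so that assumption cannot replace log-supermodularity in (c).

## 5. Conclusions and Future Works

We found the exact worst-case gain of pricing via costly signaling in terms of rank and growth. For monotone instances, we also found the order of the further gain available from general mechanisms. Two questions remain:

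- Our examples assume that small differences in preliminary accuracy are observed exactly. What replaces $\gamma_d(H)$ as the tight bound when accuracy is measured on a test set of limited size?
- Our examples choose the type distribution adversarially. What are the tight bounds at finite growth for a fixed distribution, such as the uniform one?

## A. Preliminaries

For $a\in A$, define $\psi(a)=\max_j s_j\big(u(a,b_j)-u(a_0,b_j)\big)\ge0$.

**Lemma A.1.** *Every nonempty $\mathcal T$ satisfies $\mathrm{Rev}(\mathcal T)\le\mathbb E\,\psi(r_{\mathcal D})$. Moreover, $\mathsf{OPT}\le\mathbb E\max_j s_ju(r_{\mathcal D},b_j)$.*

*Proof.* Condition on $r_{\mathcal T}$. Take a price at which some type buys, and let $b_j$ be the lowest such type. The price is at most $G(r_{\mathcal T},b_j)$, and the probability of a sale is at most $s_j$. Since $r_{\mathcal T}\ge a_0$, the revenue is at most
$$s_jG(r_{\mathcal T},b_j)\le\mathbb E[\psi(r_{\mathcal D})\mid r_{\mathcal T}].$$
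Taking expectations proves the first claim. The bound in the second claim is at least $\mathbb E\,\psi(r_{\mathcal D})$ and at least $R_0$. □

## B. Proof of Theorem 3.1

### B.1. An Extremal Inequality

**Lemma B.1.** *Let $1\le m\le d$ and $H<\infty$. Let $x_1,\dots,x_m\in[1,H]$ have weights $\nu_i>0$, and put $F(x)=\sum_i\nu_i\min\{x_i,x\}$. Then*
$$\sum_{i=1}^m\frac{\nu_i(x_i-1)}{F(x_i)}\le\gamma_d(H).$$

*Proof.* We first remove the small points. Let $x^*=\min\{2,H\}$. Replace each point $x_i<x^*$ by the point $x^*$ with weight $\nu_ix_i/x^*$. This leaves $F$ unchanged on $[x^*,\infty)$, so the terms of the other points do not change.

The original $F$ is concave with $F(0)=0$, so $F(x_i)\ge x_iF(x^*)/x^*$ for each moved point. Hence its old term satisfies
$$\frac{\nu_i(x_i-1)}{F(x_i)}\le\frac{\nu_ix^*(x_i-1)}{x_iF(x^*)}\le\frac{\nu_ix_i(x^*-1)}{x^*F(x^*)},$$
where the last step holds because $(x-1)/x^2$ increases on $[1,2]$. The right side is its new term, so the sum has not decreased.

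Now merge equal points. If $H\le2$, one point remains and the sum is $1-1/H$. Otherwise we may assume $2\le x_1<\dots<x_m\le H$.

Write $y_i=x_i-1$, $F_i=F(x_i)$ and $S_i=\sum_{l\ge i}\nu_l$. Then $F_1=S_1(1+y_1)$ and $F_i-F_{i-1}=S_i(y_i-y_{i-1})$. Summation by parts gives
$$\sum_i\frac{\nu_iy_i}{F_i}=\frac{y_1}{1+y_1}+\sum_{i=2}^m\frac{F_i-F_{i-1}}{y_i-y_{i-1}}\Big(\frac{y_i}{F_i}-\frac{y_{i-1}}{F_{i-1}}\Big).$$
With $\alpha=y_i/y_{i-1}>1$ and $\beta=F_i/F_{i-1}$, the $i$-th summand equals
$$\frac{\alpha+1-\beta-\alpha/\beta}{\alpha-1}\le\frac{(\sqrt\alpha-1)^2}{\alpha-1}=\tanh\frac{\ln\alpha}4 .$$
Set $w_1=\frac12\ln y_1$, set $w_i=\frac14\ln(y_i/y_{i-1})$ for $2\le i\le m$, and set $w_i=0$ for $m<i\le d$. Since $y_1/(1+y_1)=\frac12+\frac12\tanh w_1$, the sum is at most
$$\tfrac12+\tfrac12\tanh w_1+\sum_{i=2}^d\tanh w_i .$$
All $w_i$ are nonnegative, and
$$\tfrac12w_1+\sum_{i\ge2}w_i=\tfrac14\ln y_m\le\tfrac14\ln(H-1).$$
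The function $\tanh$ is increasing and concave on $[0,\infty)$. Jensen's inequality with weights $\frac12,1,\dots,1$ now gives the claim. □

### B.2. The Upper Bound

Consider the linear program
$$\max_{\nu\ge0}\ \sum_{a\in A}\nu(a)\psi(a)\qquad\text{subject to}\qquad\sum_{a\in A}\nu(a)u(a,b_j)=V_j\quad\text{for all }j.$$
We do not require $\nu$ to have total mass one. The distribution of $r_{\mathcal D}$ is feasible, so by Lemma A.1 the optimum is at least $\mathrm{Rev}(\mathcal T)$.

The objective is at most $\sum_js_jV_j$, and the constraint matrix has rank at most $d$. Hence there is an optimal basic solution $\nu$ with at most $d$ positive entries. It is nonzero because $R_0>0$.

Each entry contributes $\nu(a)\psi(a)\le\max_js_jV_j=R_0$. This proves the bound for $H=\infty$.

For $H<\infty$, let $F(x)=\sum_{a'}\nu(a')\min\{h(a'),x\}$. Summing (1) over $a'$ with weights $\nu(a')$ gives
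$$V_j\ge u(a,b_j)\,F(h(a))/h(a).$$
Taking $a'=a_0$ in (1) gives $u(a_0,b_j)\ge u(a,b_j)/h(a)$. Therefore
$$s_j\big(u(a,b_j)-u(a_0,b_j)\big)\le s_j\,\frac{u(a,b_j)}{h(a)}\,(h(a)-1)\le R_0\,\frac{h(a)-1}{F(h(a))}.$$
Maximize over $j$ and sum with weights $\nu(a)$. Lemma B.1, applied to the points $h(a)$ with $\nu(a)>0$, gives $\mathrm{Rev}(\mathcal T)\le\gamma_d(H)R_0$.

### B.3. Tightness

If $d=1$ or $H\le2$, then $\gamma_d(H)\le1$ and there is nothing more to prove. For $d\ge2$ and $2<H<\infty$, take Example 3.2. It has $d$ types and is $(1/H)$-concave, so its rank is at most $d$ and its growth is at most $H$.

We have
$$V_j=x_1+\sum_{i=2}^j\omega^{1-i}(x_i-x_{i-1})=(1+\omega)\omega^{j-1}.$$
Since $s_j=\omega^{1-j}$, this gives $R_0=1+\omega$.

Share one data point, so that $t=1/|\mathcal D|$. The preliminary accuracy reveals $q$. If $q=x_i$, every type $b\ge x_i$ values the remainder at $(1-t)\omega^{2i-1}$. Posting that price earns at least $(1-t)\omega^i$.

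Now $\mu(x_i)=(\omega-1)\omega^{-i}$ for $i<d$, and $\mu(x_d)=\omega^{1-d}$. Hence
$$\mathsf{OPT}\ge(1-t)\big((d-1)(\omega-1)+\omega\big)=(1-t)\,\gamma_d(H)R_0,$$
by (2). Letting $|\mathcal D|\to\infty$ proves tightness. Letting $H\to\infty$ covers the remaining case. □

## C. Proof of Theorem 4.1

We prove the upper bounds against $R_0$ and the lower bounds against $\mathsf{OPT}$. Since $R_0\le\mathsf{OPT}$, this gives both versions of the theorem.

### C.1. Proof of the Upper Bounds

The growth is finite in all three cases. Call type $j$ *active* if $V_j>0$. By (1), an active type has positive value at every accuracy in $A$. For active types define
$$g_j(a)=\ln\frac{u(a,b_j)}{u(a_0,b_j)},\qquad\Delta(i,j)=\max_A(g_j-g_i)-\min_A(g_j-g_i).$$

**Lemma C.1.** *In a monotone instance of finite growth, partition the active types into $N$ classes. For every mechanism there is a set $J$ of active types such that the revenue is at most*
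$$R_0\Big(N+\sum_{(i,j)}\big(1-e^{-\Delta(i,j)}\big)\Big).$$
*The sum is over the pairs $i<j$ that are consecutive among the members of $J$ in one class. There are at most $k-1$ such pairs.*

*Proof.* Let $Z_j$ be the final accuracy and $p_j$ the expected payment under type $j$'s strategy. Let $Z_0=p_0=0$ represent staying out. The type is independent of the accuracies, so type $j$ can reproduce the outcome of any other type. Thus
$$p_j-p_i\le\mathbb E\,u(Z_j,b_j)-\mathbb E\,u(Z_i,b_j)\qquad(0\le i\le k). \tag{3}$$
Put $P_j=\max_{0\le i\le j}p_i$ and $J=\{j\ge1:P_j>P_{j-1}\}$. The revenue is at most
$$\sum_j\varphi_jP_j=\sum_{j\in J}s_j(P_j-P_{j-1}).$$
Each $j\in J$ is active, because $0<p_j\le V_j$ by (3) and $Z_j\le r_{\mathcal D}$. For $j\in J$, let $v_j=u(\cdot,b_j)/V_j$ and $z_j=\mathbb E\,v_j(Z_j)\in[0,1]$.

For $j\in J$ and any $i<j$, we have $0<P_j-P_{j-1}\le p_j-p_i$. Together with (3) and $s_jV_j\le R_0$, this gives
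$$s_j(P_j-P_{j-1})\le R_0\big(z_j-\mathbb E\,v_j(Z_i)\big). \tag{4}$$

For the first member of $J$ in a class, take $i=0$. The bracket in (4) is then $z_j$.

For each later member, let $i$ be the preceding member of $J$ in its class. Since $\mathbb E\,v_j(r_{\mathcal D})=\mathbb E\,v_i(r_{\mathcal D})=1$, the ratio $v_j/v_i$ is at least $1$ somewhere on $A$. Hence $v_j\ge e^{-\Delta(i,j)}v_i$ on $A\cup\{0\}$, and the bracket is at most
$$z_j-e^{-\Delta(i,j)}z_i\le z_j-z_i+1-e^{-\Delta(i,j)}.$$
Within each class the $z$ terms telescope to at most $1$. □

**Case (a).** Singleton classes give $\mathsf{OPT}^*\le kR_0$. For the other bound, let $L=\ln H$. For $a\le a'$,
$$0\le g_j(a')-g_j(a)\le\ln h(a')-\ln h(a).$$
So $g_j(a)=\hat g_j(\ln h(a))$ for some nondecreasing $1$-Lipschitz function $\hat g_j$ on $[0,L]$ with $\hat g_j(0)=0$.

We use the standard grid cover of Lipschitz functions. Let $M=\lceil\frac12\log_2k\rceil$ and $\delta=L/M$. Classify types by the sequence $\lfloor\hat g_j(l\delta)/\delta\rfloor$ for $l=0,\dots,M$. This sequence starts at $0$ and has increments in $\{0,1\}$, so there are at most $2^M\le2\sqrt k$ classes.

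Within a class, $\hat g_j-\hat g_i$ is $1$-Lipschitz and has absolute value below $\delta$ at the grid points. Its absolute value is therefore at most $3\delta/2$ everywhere, and $\Delta(i,j)\le3\delta$. Lemma C.1 gives
$$\mathsf{OPT}^*/R_0\le2\sqrt k+5kL/\ln k .$$
This is $O(kL/\ln k)$ because $L\ge\ln2$.

**Case (b).** We use the following theorem of Bronshtein (1976). Fix a compact interval and a number $B$. There is a constant $C$ such that, for all sufficiently small $\delta$, the convex $B$-Lipschitz functions bounded by $B$ on that interval can be covered by $\exp(C\delta^{-1/2})$ sup-norm balls of radius $\delta$.

For active $j$, the function $u(\cdot,b_j)/u(\theta,b_j)$ on $[\theta,1]$ is concave and $(1/\theta)$-Lipschitz, with values in $[1,1/\theta]$. Apply the theorem to the negatives of these functions, with $\delta=(2C/\ln k)^2$. For large $k$ this gives at most $\sqrt k$ classes.

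Two functions in one class differ by at most $2\delta$. So do their logarithms, since their values are at least $1$. Thus $\Delta(i,j)\le4\delta$, and
$$\mathsf{OPT}^*/R_0\le\sqrt k+16C^2k/\ln^2k .$$
The bound $\mathsf{OPT}^*\le kR_0$ covers the remaining values of $k$.

**Case (c).** Use a single class. For $i<j$, log-supermodularity makes $g_j-g_i$ nondecreasing, so $\Delta(i,j)=g_j(a_n)-g_i(a_n)$. Every $g_j(a_n)$ lies in $[0,\ln H]$, so the distances in Lemma C.1 sum to at most $\ln H$. Concavity of $1-e^{-x}$ gives
$$\mathsf{OPT}^*/R_0\le1+(k-1)\big(1-H^{-1/(k-1)}\big)\le1+\ln H .$$

### C.2. Proof of the Lower Bounds

Let $m=\lceil8\ln k\rceil\le10\ln k$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/k$ of $\{0,1\}^m$. We can therefore greedily choose $k$ words $\sigma^1,\dots,\sigma^k$ at pairwise distance at least $m/4$. Define
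$$C_j=\{2i-1+\sigma^j_i:1\le i\le m\}\subseteq\{1,\dots,2m\}.$$
Then $|C_j|=m$, and $|C_i\cap C_j|\le3m/4$ for $i\ne j$. Let $\chi_j$ be the indicator of $C_j$.

**Lemma C.2.** *Let $0<\varepsilon\le\frac12$, $B_l>0$ and $0\le c_l\le KB_l$ for $1\le l\le2m$. Consider an instance with $s_j=4^{1-j}$ and qualities $l\in\{1,\dots,2m\}$, where $\mu(l)=\kappa/B_l$ for a normalizing constant $\kappa$. Suppose that the accuracy of some sample $\mathcal T$ reveals $l$, and that at quality $l$,*
$$u(r_{\mathcal T},b_j)=4^jc_l,\qquad u(r_{\mathcal D},b_j)=4^j\big(c_l+B_l(1+\varepsilon\chi_j(l))\big).$$
*Then $\mathsf{OPT}^*/\mathsf{OPT}\ge3\varepsilon k/(40K+60)$.*

*Proof.* By Lemma A.1,
$$\mathsf{OPT}\le\sum_l\frac{\kappa}{B_l}\cdot4\big(K+\tfrac32\big)B_l=\kappa m(8K+12).$$

Now let the learner choose a contract $i\in\{1,\dots,k\}$ and then receive $\mathcal T$ for free. If the revealed quality $l$ lies in $C_i$, he may buy the remainder at price $\frac\varepsilon54^iB_l$. Otherwise it is not for sale.

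Fix a type $j$. Measure his expected payment, and his expected gain beyond the sample's value, in units of $4^j\kappa$.

- Under contract $j$ he buys at every $l\in C_j$. He pays $\varepsilon m/5$ and gains $m(1+4\varepsilon/5)$. In particular, he participates.
- Under a contract $i<j$ he gains at most $m+\varepsilon|C_i\cap C_j|\le m(1+3\varepsilon/4)$. So he does not choose it.
- Under a contract $i>j$, suppose he buys at the qualities in a set $S$. He gains at most $\frac32|S|$, so this can be optimal only if $|S|\ge2m/3$. He then pays $4^{i-j}\varepsilon|S|/5\ge\varepsilon m/5$.

Thus type $j$ pays at least $4^j\kappa\varepsilon m/5$ in every best response. Since $\varphi_j\ge\frac34s_j=3\cdot4^{-j}$, the revenue is at least $3k\kappa\varepsilon m/5$. Dividing by the bound on $\mathsf{OPT}$ proves the lemma. □

In the next two constructions, the type and quality distributions are those of Lemma C.2.

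**Case (a).** Let $\varepsilon=\min\{\frac12,\frac{\ln H}{16m}\}$ and $B_l=(1+2\varepsilon)^{l-1}$. There are $2m+1$ data points. At quality $l$, a fraction $t$ of them gives accuracy $t(l+1)/(2m+1)$.

Define the *level* of an accuracy $r\in(0,1]$ as $\lceil(2m+1)r\rceil-1$. The whole set reaches level $l$. One data point stays at level $0$, and its accuracy reveals $l$. Set
$$u(r,b_j)=\begin{cases}4^j\cdot4&\text{at level }0,\\ 4^j\big(4+B_l(1+\varepsilon\chi_j(l))\big)&\text{at level }l\ge1.\end{cases}$$

After division by $4^j$, the increment from level $0$ to level $1$ lies in $[1,\frac32]$. The increment from level $l\ge1$ to level $l+1$ lies in $[\varepsilon B_l,4\varepsilon B_l]$. So the increments of $u$ are positive and nondecreasing in $j$. Hence $u$ is monotone in both arguments and has increasing differences.

The growth is at most
$$\tfrac{11}8(1+4\varepsilon)^{2m-1}\le\sqrt2\,e^{8\varepsilon m}\le\sqrt{2H}\le H.$$
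Lemma C.2 applies with $c_l=K=4$. It gives a ratio of at least $3\varepsilon k/220$, and $\varepsilon\ge\frac1{160}\min\{1,\ln H/\ln k\}$.

**Case (b).** Let $\varepsilon=1/(20m^2)$ and $f(x)=x-x^2/4$. For $0\le l\le2m$, put
$$\xi_l=\tfrac12+\tfrac l{4m},\qquad B_l=f(\xi_l)-\tfrac7{16}\xi_l\in\big[\tfrac7{32},\tfrac5{16}\big].$$
Let $f_j$ be the piecewise linear function on $[0,1]$ through $(0,0)$, $(\xi_0,f(\xi_0))$, and the points $(\xi_l,\ f(\xi_l)+\varepsilon\chi_j(l)B_l)$ for $1\le l\le2m$.

Its first slope is $7/8$. Without the $\varepsilon$ terms, the later slopes lie in $(\frac12,\frac34)$ and fall by $1/(8m)$ from one piece to the next. The $\varepsilon$ terms change each of them by at most $4m\cdot\frac5{16}\varepsilon=1/(16m)$. So $f_j$ is concave, with all slopes in $[\frac7{16},\frac78]$. Define
$$u(r,b_j)=4^j\cdot\begin{cases}\frac r{1-\theta},&r\le\theta,\\[2pt] \frac\theta{1-\theta}+f_j\big(\frac{r-\theta}{1-\theta}\big),&r\ge\theta.\end{cases}$$
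This is increasing and concave in $r$. Its slopes increase with $j$, so it is monotone in the type and has increasing differences.

There are two data points. At quality $l$, a fraction $t\in\{\frac12,1\}$ gives accuracy $\theta+(1-\theta)t\xi_l$. The instance is monotone and $\theta$-concave, and one data point reveals $l$.

Since $\xi_l/2\le\frac12$, Lemma C.2 applies with
$$c_l=\frac\theta{1-\theta}+\frac7{16}\xi_l,\qquad K=2+\frac{32\,\theta}{7(1-\theta)}.$$
The ratio is $\Omega(k/m^2)=\Omega(k/\ln^2k)$, with a constant depending only on $\theta$.

**Case (c).** Measure accuracy in units of $1/H$, and let $x_j=H^{(j-1)/(k-1)}$. The quality is known. There are $k$ data points, and any $j$ of them give accuracy $x_j$.

Take $b_j=x_j$, $s_j=1/x_j$ and $u(r,b)=\min\{r,b\}$. This valuation is log-supermodular, and the growth is $H$. We have $R_0=1$, and Lemma A.1 gives $\mathsf{OPT}=1$.

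Offer $j$ data points at price $x_j$, for each $j$. It is optimal for type $b_j$ to buy $j$ points, so the revenue is
$$\sum_j\varphi_jx_j=1+\sum_{j=2}^k\frac{x_j-x_{j-1}}{x_j}=1+(k-1)\big(1-H^{-1/(k-1)}\big).$$
This matches the upper bound and completes the proof of Theorem 4.1. □
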